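\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{desideratum}{Desideratum}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathbb F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{How long must the backward window be?\\ Optimal recurrences for recurrent-depth models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
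Pethick showed that slowly anchored Halpern iteration finds the closest fixed point of a nonexpansive operator, with gradients approximated by a backpropagation window polylogarithmic in the depth.
We obtain the same limit with \emph{exact} gradients and \emph{any} window $H\to\infty$, for pseudocontractions with \emph{any} Lipschitz constant $L$.
If the output must be $C$-Lipschitz in the query, our residual is of order $L/H+\sqrt{(L^2-1)/(H\log C)}$, and for $C\ge2$ we prove that this is optimal among adaptive span methods of any depth.
For smooth operators, once the depth is large compared with the dimension, we attain a depth-independent window together with a residual $O(\log^2K/K)$ at depth $K$, in place of $1/\log K$.
\end{abstract}

\section{Introduction}
A recurrent-depth model applies one learned operator $\T_\theta$ many times, and training usually differentiates only the final few applications \citep{geiping}.
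\citet[Proposition~4.2]{pethick} gave a guarantee for this practice.
If $\T_\theta$ is nonexpansive, Halpern iteration with anchor weight $1/\log(k+3)$ converges to the fixed point closest to the query.
At depth $K$, a backward window of length $O(\log K[\log\log K+\log(1/\eps)])$ recovers the gradient to within $\eps$.

The guarantee has two costs.
It excludes expansive operators, such as typical blocks with an unscaled residual connection, and the residual decays like $1/\log K$ even for a constant operator.
That paper closes by asking whether convergence can be combined with tolerance of expansion, and whether faster rates are worth giving up truncation.
We treat both points through one question:
\begin{center}\itshape
Which operators can be handled with a window of length $H$, and how accurately?
\end{center}

\paragraph{Contributions}
Table~\ref{tab} compares the guarantees.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
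\item \textit{Exact gradients for expansive operators.}
Our main recurrence selects the closest fixed point of every Lipschitz pseudocontraction, is robust to the query, and has no truncation error for any prescribed growing window (Theorem~\ref{thm:main}).
Pseudocontractivity cannot be relaxed in a class closed under averaging with nonexpansive blocks (Proposition~\ref{prop:max}).
\item \textit{The optimal tradeoff.}
We prove a matching lower bound, jointly in the window, the expansion and the robustness (Theorem~\ref{thm:span}).
For nonexpansive operators we find the exact value $2/(H+1)$, without a span assumption (Theorem~\ref{thm:exact}).
Neither bound depends on the depth.
\item \textit{A constant window for smooth operators.}
A recurrence that stores a preconditioner escapes these bounds at large depth.
It shortens the window to a constant and improves the rate exponentially (Theorem~\ref{thm:smooth}).
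\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Result & Operator & Window $H$ & Error & Residual\\
\midrule
\citet{pethick} & nonexpansive & $\log K\,\log\frac{\log K}{\eps}$ & $\eps$ & no better than $\frac1{\log K}$\\[1mm]
Theorem~\ref{thm:main} & pseudocontractive & any $H\to\infty$ & $0$ & $\frac LH+\sqrt{\frac{L^2-1}{H\log C}}$\\[1mm]
Theorem~\ref{thm:smooth} & also smooth, $K\ge K_0$ & $1+\frac{\log(1/\eps)}{\log K}$ & $\eps$ & $\frac{\log^2K}K$\\
\bottomrule
\end{tabular}
\caption{Window, truncation error and residual, up to constant factors. All three recurrences converge to the closest fixed point.}
\label{tab}
\end{table}

\section{Related work}
\paragraph{Fixed-point iterations}
The iteration of \citet{halpern} has residual factor $2/(k+1)$ after $k$ steps \citep{lieder}, which is optimal \citep{park}.
\citet{diakonikolas} finds approximate fixed points of mildly expansive maps with a fixed anchor weight.
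For pseudocontractions, damped anchored iterations are classical \citep{bruck,chidume} and attain the rate $1/\sqrt k$ \citep{chen,surina}.
Anchored extragradient methods attain $1/k$ \citep{yoon,lee} and select the closest solution \citep{flock}.
Our inner iteration modifies that of \citet{lee}, and our residual estimate uses their potential function.
The modification gives a sensitivity bound with the correct dependence on $L^2-1$.

\paragraph{Truncated differentiation}
Geometric bounds on the truncation error are standard for contractions \citep{shaban,movahedi}.
\citet{bolte} show that one differentiated step suffices for superlinearly convergent solvers with a unique fixed point.
Theorem~\ref{thm:smooth} applies their idea along a regularization path, so that the fixed points may be degenerate and non-isolated.

\paragraph{Lower bounds and stability}
Oracle lower bounds \citep{nemirovsky,park} charge for every evaluation, whereas ours charge only for differentiated evaluations.
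We borrow their use of polynomials and cyclic shifts.
\citet{attia} proved exponential instability of Nesterov's method, and \citet{gorbunov} showed that the extragradient operator need not be cocoercive.
Theorem~\ref{thm:span} quantifies the instability of all fast span methods for monotone equations.

\section{Problem and desiderata}
Let $\mathcal H$ be a Hilbert space of finite dimension $d$.
For $\T_\theta:\mathcal H\to\mathcal H$, write $\F_\theta:=\mathbb I-\T_\theta$ and let $\cC_\theta$ be its fixed-point set.
We often drop $\theta$.
For a query $u$, put $D:=\dist(u,\cC_\theta)$.
The \emph{residual} of $z$ is $\|\F(z)\|$.

A \emph{recurrence} updates a state using at most one evaluation of $\T_\theta$ per step.
The state contains the output $z^k$ and, unlike in \citet{pethick}, may contain auxiliary variables.
Truncated backpropagation (TBPTT) with window $H$ holds the \emph{entire} state after step $K-H$ constant.
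Equivalently, it varies $\theta$ only in the last $H$ steps.
Windows longer than $K$ mean full backpropagation.
The truncation error is
\[
E_K^H:=\partial_\theta z^K-(\partial_\theta z^K)_{\mathrm{TBPTT}(H)}.
\]
All statements about $\theta$-derivatives assume that $u$ and $z^0$ do not depend on $\theta$, and that $(z,\theta)\mapsto\T_\theta(z)$ is differentiable with $\|\partial_\theta\T_\theta\|\le M$ at the evaluated points.
We adopt the three requirements of \citet{pethick}.
\begin{desideratum}[Multiple solutions]\label{des:1}
The operators have fixed points, possibly more than one.
\end{desideratum}
\begin{desideratum}[Selection]\label{des:2}
For all $u$ and $z^0$, the outputs converge to the point $z^\star$ of $\cC_\theta$ closest to $u$.
\end{desideratum}
\begin{desideratum}[Short window]\label{des:3}
$\|E_K^H\|\le\eps$ for some $H=\operatorname{polylog}(K,1/\eps)$.
\end{desideratum}

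\begin{definition}
An operator $\T$ is \emph{pseudocontractive} if $\F$ is monotone.
For $L\ge1$, let $\cP_L$ be the class of $L$-Lipschitz pseudocontractions with a fixed point, and put $\sigma:=\sqrt{L^2-1}$.
\end{definition}
Thus $\cP_1$ consists of the nonexpansive operators with a fixed point.
The residual block $z\mapsto z+Sz-W^\top\phi(Wz+b)$ is pseudocontractive for every $W$, every skew-symmetric $S$ and every nondecreasing coordinatewise activation $\phi$.

\citet[Proposition~5.5]{pethick} assembles blocks by convex combinations.
Under this operation, the desiderata force pseudocontractivity.
\begin{proposition}[Necessity of pseudocontractivity]\label{prop:max}
If $\T$ is continuous and not pseudocontractive, then some convex combination of $\T$ and a nonexpansive operator has a nonempty, nonconvex fixed-point set.
For that combination, some query has several closest fixed points, and no continuous map assigns a closest fixed point to every query.
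\end{proposition}
In particular, Desideratum~\ref{des:2} cannot hold for all $L$-Lipschitz operators when $L>1$.
Appendix~\ref{app:upper} proves this proposition and the results of the next section.

\section{Halpern iteration beyond nonexpansiveness}
\subsection{Damped Halpern: a warmup}
A single state vector already meets the desiderata on $\cP_L$.
We combine the logarithmic schedule with the damping $\alpha_k\asymp\sqrt{\beta_k}$ used by \citet{chen}.
Throughout, division by $\sigma=0$ gives $+\infty$.
\begin{proposition}[Damped Halpern]\label{prop:damped}
Let $\T\in\cP_L$, $\beta_k=1/\log(k+3)$ and $\alpha_k=\min\{1,\sqrt{\beta_k}/\sigma\}$.
The iterates $z^{k+1}=\beta_ku+(1-\beta_k)(z^k-\alpha_k\F(z^k))$ converge to $z^\star$, and
\[
\|E_K^H\|\le2M\log(K+2)\exp\big(-\tfrac{H}{2\log(K+2)}\big).
\]
\end{proposition}

\subsection{Relayed Halpern: exact gradients at the optimal rate}
To reach the optimal rate, we follow each damped step by a partial correction.
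Starting from $x^0=u$, set
\begin{equation}\label{eq:round}
\boxed{\begin{aligned}
y^j&=\tfrac1{j+1}u+\tfrac j{j+1}\big(x^j-\alpha\F(x^j)\big),\\
x^{j+1}&=y^j-\tfrac23\alpha\big(\F(y^j)-\tfrac j{j+1}\F(x^j)\big).
\end{aligned}}
\end{equation}
Replacing $\frac23$ by $1$ gives the method of \citet{lee}.
With $\frac23$, both evaluations enter $x^{j+1}$ with a damping sign, which our sensitivity estimate needs.

\paragraph{The relay}
Choose a robustness level $C>1$ and integer windows with $H_0=4$, $H_{k+1}-H_k\in\{0,1\}$ and $H_k\to\infty$.
Every sequence that is at least $4$ and tends to infinity dominates such a schedule.
The recurrence runs in consecutive rounds.
A round beginning after step $k$ spends $2n$ steps computing $x^n$ by \eqref{eq:round}, where
\[
n=\lfloor H_k/4\rfloor,\qquad
\alpha=\min\Big\{\tfrac1{2(L+1)},\ \tfrac1\sigma\sqrt{\tfrac{\log C}n}\Big\}.
\]
The output is overwritten by $x^n$ when the round ends and is otherwise left unchanged.
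The state consists of three vectors.
Our bounds are expressed through
\[
\tau(H):=\min\Big\{\frac H{L+1},\ \sqrt{\frac{H\log C}{L^2-1}}\Big\}.
\]

\begin{theorem}[Relayed Halpern]\label{thm:main}
For every $\T_\theta\in\cP_L$, all $u,z^0$ and all $K\ge2$, the relay satisfies:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \emph{Selection.} $z^k\to z^\star$.
\item \emph{Exact TBPTT.} $E_K^{H_K}=0$.
\item \emph{Rate.} $\|\F(z^K)\|\le64D/\tau(H_K)$.
\item \emph{Robustness.} The map $u\mapsto z^K$ is $C$-Lipschitz, and nonexpansive if $L=1$. Moreover, $\|\partial_\theta z^K\|\le CM\tau(H_K)$.
\end{enumerate}
\end{theorem}

\paragraph{Tradeoff}
For $L=1$, the choice $H_K\asymp\log K$ gives residual $O(D/\log K)$, with no truncation error and without the factor $\log\log K+\log(1/\eps)$ in the window.
Windows such as $\log\log K$ still give convergence.
Property (ii) holds by construction, since old rounds are discarded.
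Section~\ref{sec:lower} shows that, in the dimension-free worst case, keeping them would gain only a constant factor.

\subsection{Preconditioned Halpern: a constant window}
Old evaluations do help once there are enough of them to learn a Jacobian.
The next recurrence spends half of its steps preparing a finite-difference preconditioner for the equilibrium equation of fixed-step Halpern.
The other half applies the previous preconditioner to the output.

\begin{theorem}[Depth-independent window]\label{thm:smooth}
For each $L$ and $d$ there is a recurrence with $O(d^2)$ memory and the following property.
If $\T_\theta\in\cP_L$ has a locally Lipschitz Jacobian in $z$, then $z^k\to z^\star$.
Moreover, there is $K_0$, depending on the operator and the query, such that
\[
\|\F(z^K)\|\le\frac{64D\log^2K}K,\qquad\|E_K^H\|\le MK^{-H/64}
\qquad\text{for all }K\ge K_0,\ H\ge2.
\]
\end{theorem}
Hence, for any fixed $\eps$, a window of two steps eventually suffices.
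No nondegeneracy of the fixed points is assumed, but $K_0$ exceeds the dimension.

\section{Lower bounds on the window}\label{sec:lower}
Fix $1\le H\le K$.
Call a recurrence of depth $K$ \emph{$(R,H,\eps)$-accurate} on a class if $\|\F(z^K)\|\le RD$ and $\|E_K^H\|\le\eps M$ for every smooth family $\T_\theta$ in the class and every query.
The proofs for this section are in Appendix~\ref{app:lower}.

\paragraph{Span recurrences}
A \emph{span recurrence} has the form
\[
x_j=u-\textstyle\sum_{i<j}c_{ji}f_i,\qquad f_j=\F_\theta(x_j),\qquad z^K=x_{K+1},
\]
where each $c_{ji}$ is a real differentiable function of the Gram matrix of $f_1,\dots,f_{j-1}$.
This allows momentum, restarts, extragradient steps and adaptive stepsizes.
It includes Halpern iteration and the relay, started from $z^0=u$.

\begin{theorem}[Optimality of the relay]\label{thm:span}
Let a span recurrence be $(R,H,\eps)$-accurate on $\cP_L$ in every dimension.
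Suppose that $u\mapsto z^K$ is $C$-Lipschitz for all smooth operators in $\cP_L$, where $2\le C\le\infty$.
Then, whatever the depth,
\[
R\ge\frac1{160\max\{\tau(H),4\eps\}}.
\]
Moreover, for fixed $H$ and $\eps$ there are a linear nonexpansive operator, a query and $c>0$ such that every span recurrence with $\|E_K^H\|\le\eps M$ on $\cP_1$ has residual at least $c$ on this instance, for every $K$.
\end{theorem}
Thus Theorem~\ref{thm:main}(iii) is optimal up to an absolute constant, even against recurrences with truncation error of order $M\tau(H)$.
The condition $H_k\to\infty$ is necessary as well.

\paragraph{Exploding gradients}
For a span recurrence and the family $\F_\theta(z)=\F(z+\theta)$, we have $\partial_uz^K=\mathbb I+\partial_\theta z^K$ and $M\le L+1$.
A gradient bound $\|\partial_\theta z^K\|\le\Gamma M$ therefore gives robustness with $C=2+(L+1)\Gamma$.
So for fixed $L>1$ and $\eps$, the rate $R=O(1/H)$ forces $\Gamma=e^{\Omega(H)}$.
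Taking $H=K$, this applies to fully unrolled anchored extragradient methods.

\paragraph{General recurrences}
For nonexpansive operators we can drop the span assumption.
Fix $u=0$ and allow arbitrary updates $x_j=\Phi_j(f_1,\dots,f_{j-1})$ with output $z^K=x_{K+1}$.

\begin{theorem}[Exact value of a window]\label{thm:exact}
Fix $K$ and $\Lambda<\infty$.
Suppose that in every dimension some recurrence with $C^1$, $\Lambda$-Lipschitz maps $\Phi_j$ is $(R,H,\eps)$-accurate at $u=0$ on the affine operators in $\cP_1$.
Then
\[
R\ge\frac{2(1-2\eps)}{H+1}.
\]
\end{theorem}
For $\eps=0$, equality is attained by idling for $K-H$ steps and then running $H$ classical Halpern steps from $u$ \citep{lieder}.

\section{Perspective}
Convergence and short windows are compatible with arbitrarily large Lipschitz constants, provided the operator is pseudocontractive.
This suggests certifying blocks by a one-sided bound on the Jacobian.
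For the recurrences of Section~\ref{sec:lower}, the window determines the worst-case residual, so a rate $O(1/K)$ requires differentiating a constant fraction of the depth.
Theorem~\ref{thm:smooth} shows that some restriction on the recurrence is needed for this conclusion.
Our results are worst-case statements, and we have not tested the recurrences in training.
Could a low-rank preconditioner retain part of the benefit at depths well below the dimension?

\appendix
\section{Proofs for the recurrences}\label{app:upper}
\subsection{Preliminaries}
Let $\T\in\cP_L$, $v=x-y$ and $g=\F(x)-\F(y)$.
Monotonicity and $\|v-g\|\le L\|v\|$ give
\begin{equation}\label{eq:class}
\ip gv\ge0,\qquad\|g\|^2\le2\ip gv+\sigma^2\|v\|^2,\qquad\|g\|\le(L+1)\|v\|.
\end{equation}
Expanding the square, we obtain
\begin{equation}\label{eq:damp}
\|v-\alpha g\|^2\le(1+\alpha^2\sigma^2)\|v\|^2\qquad(0\le\alpha\le1).
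\end{equation}
We use standard facts about a continuous monotone $\F$ \citep[Chapter~23]{bc}.
Its zero set $\cC$ is closed and convex.
The resolvent $\mathbb J_\lambda=(\mathbb I+\lambda\F)^{-1}$ is everywhere defined and nonexpansive.
Finally, $\|\mathbb J_\lambda u-u\|\le D$, and $\mathbb J_\lambda u\to z^\star$ as $\lambda\to\infty$.

\begin{proof}[Proof of Proposition~\ref{prop:max}]
Choose $x,y$ with $\ip{\F(x)-\F(y)}{x-y}<0$ and let $m$ be their midpoint.
For small $t>0$, the points $a=x+t\F(x)$ and $b=y+t\F(y)$ satisfy $\|a-b\|<\|x-y\|$.
The open balls of radius $\|x-y\|/2$ about $a$ and $b$ therefore share a point $c\ne m+t\F(m)$.
Let $\mathbb N$ be the projection onto $[x,y]$, followed by the piecewise affine map taking $x,m,y$ to $a,c,b$.
It is nonexpansive.
The operator $(\mathbb N+t\T)/(1+t)$ fixes $z$ exactly when $\mathbb N(z)=z+t\F(z)$, so it fixes $x$ and $y$ but not $m$.

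By the Bunt--Motzkin theorem, a closed nonconvex subset of a Euclidean space has two distinct points $c_1,c_2$ closest to some $u$.
Every point of the segment $(u,c_i]$ has $c_i$ as its only closest point.
Hence no selection is continuous at $u$.
\end{proof}

\subsection{Damped Halpern}
\begin{proof}[Proof of Proposition~\ref{prop:damped}]
By \eqref{eq:damp}, the $k$th update has Lipschitz constant at most $(1-\beta_k)\sqrt{1+\beta_k}\le1-\beta_k/2$.
Its fixed point is $w_k=\mathbb J_{\lambda_k}u$, where $\lambda_k=\alpha_k(1/\beta_k-1)$ increases to infinity.
Put $t_k=1-\lambda_k/\lambda_{k+1}$, which is $O(1/k)$ because $\alpha_k$ is nonincreasing.
Since $w_{k+1}=\mathbb J_{\lambda_k}(u+t_k(w_{k+1}-u))$, we have $\|w_{k+1}-w_k\|\le t_kD$.
Thus
\[
\|z^{k+1}-w_{k+1}\|\le(1-\beta_k/2)\|z^k-w_k\|+o(\beta_k),
\]
and $\sum\beta_k=\infty$ gives $z^k\to z^\star$.
Next, $\|\partial_\theta z^{k+1}\|\le(1-\beta_k/2)\|\partial_\theta z^k\|+M$, so $\|\partial_\theta z^{k+1}\|\le2M/\beta_k$ by induction.
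The error $E_K^H$ is $\partial_\theta z^{K-H}$ multiplied by $H$ Jacobians of norm at most $1-\beta_{K-1}/2$, which gives the bound.
\end{proof}

\subsection{Relayed Halpern}
\begin{lemma}[One round]\label{lem:round}
Let $\T\in\cP_L$, $0<\alpha\le1/(2(L+1))$ and $\delta=\alpha^2\sigma^2$. For $n\ge1$, iteration \eqref{eq:round} satisfies:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\|\F(x^n)\|\le2D/(\alpha n)$;
\item $u\mapsto x^n$ is $(1+\delta)^n$-Lipschitz, and $\|\partial_\theta x^n\|\le\frac43(1+\delta)^n\alpha nM$;
\item $\|x^n-z^\star\|^2\le\frac{41D^2}n+\frac{2D}n\sum_{j=1}^{n-1}\dist(x^j,\cC)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $X_j=jx^j$, $Y_j=(j+1)y^j$, $b_j=j\F(x^j)$, $c_j=(j+1)\F(y^j)$ and $s_j=(b_j+2c_j)/3$. Then $X_0=b_0=0$ and
\[
Y_j=X_j+u-\alpha b_j,\qquad X_{j+1}=X_j+u-\alpha s_j=Y_j-\tfrac23\alpha(c_j-b_j).
\]
The rescaled maps $X\mapsto j\F(X/j)$ also satisfy \eqref{eq:class} and \eqref{eq:damp}. In particular,
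\begin{equation}\label{eq:corr}
\|b_{j+1}-c_j\|\le(L+1)\|X_{j+1}-Y_j\|\le\tfrac13\|c_j-b_j\|.
\end{equation}

(a) By \eqref{eq:corr}, $\|s_j-b_{j+1}\|\le\frac23\|c_j-b_j\|=\|s_j-b_j\|$. Squaring gives
\[
2\ip{b_{j+1}-b_j}{s_j}\ge\|b_{j+1}\|^2-\|b_j\|^2.
\]
The increment $\Delta=x^{j+1}-x^j$ satisfies $j\Delta=u-x^{j+1}-\alpha s_j$ and $(j+1)\Delta=u-x^j-\alpha s_j$. By monotonicity,
\[
0\le\ip{b_{j+1}}{j\Delta}-\ip{b_j}{(j+1)\Delta}
=\ip{b_{j+1}}{u-x^{j+1}}-\ip{b_j}{u-x^j}-\alpha\ip{b_{j+1}-b_j}{s_j}.
\]
Summing over $j<n$ and using monotonicity again,
\[
\tfrac\alpha2\|b_n\|^2\le\ip{b_n}{u-x^n}\le\ip{b_n}{u-z^\star}\le D\|b_n\|.
\]

(b) First change $X_j$ with $u$ fixed, for $j\ge1$. Let $X,Y,b,c,X^+$ denote the changes in $X_j,Y_j,b_j,c_j,X_{j+1}$. Since $Y=X-\alpha b$,
\[
\|X^+\|^2=\|X\|^2-\tfrac{2\alpha}3\ip bX-\tfrac{4\alpha}3\ip cY+\tfrac{\alpha^2}9\big(\|b\|^2-8\ip bc+4\|c\|^2\big).
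\]
The bracket is at most $5\|b\|^2+8\|c\|^2$.
Bound these two squares by the middle inequality of \eqref{eq:class}.
As $\alpha\le1/4$, the coefficients of $\ip bX$ and $\ip cY$ remain negative, and these terms can be dropped. With \eqref{eq:damp},
\[
\|X^+\|^2\le\|X\|^2+\tfrac\delta9\big(5\|X\|^2+8\|Y\|^2\big)\le(1+\delta)^2\|X\|^2.
\]
If instead $u$ changes with $X_j$ fixed, then $b_j$ is fixed, and \eqref{eq:damp} with step $2\alpha/3$ again gives Lipschitz constant at most $1+\delta$.
By induction, $u\mapsto X_n$ is $n(1+\delta)^n$-Lipschitz.

With $X_j$ fixed, the $\theta$-derivatives of $b_j$ and $c_j$ have norms at most $jM$ and $(j+1)M+(L+1)\alpha jM\le\frac32(j+1)M$. Hence
\[
\|\partial_\theta X_{j+1}\|\le(1+\delta)\|\partial_\theta X_j\|+\tfrac43\alpha(j+1)M,
\]
so $\|\partial_\theta X_n\|\le\frac43(1+\delta)^n\alpha n^2M$. Divide by $n$.

(c) Translate so that $z^\star=0$ and $\|u\|=D$.
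By (a) and \eqref{eq:corr}, $\alpha\|b_j\|\le2D$ and $\alpha\|c_j\|\le4D$.
Monotonicity gives $\ip{b_j}{X_j}\ge0$ and $-\alpha\ip{c_j}{X_j}\le\alpha\ip{c_j}{Y_j-X_j}\le12D^2$. Therefore
\[
\|X_{j+1}\|^2-\|X_j\|^2=2\ip u{X_j}-2\alpha\ip{s_j}{X_j}+\|u-\alpha s_j\|^2\le2j\ip u{x^j}+16D^2+25D^2.
\]
Since $0$ is the projection of $u$ onto $\cC$, we have $\ip uz\le0$ for $z\in\cC$, and so $\ip u{x^j}\le D\dist(x^j,\cC)$.
Sum over $j<n$ and divide by $n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $z^K$ was produced by the round beginning after step $k_0$, with parameters $n,\alpha$, and let $k_1=k_0+2n$.
Then $k_1-k_0\le H_{k_0}/2$ and $K-k_1<H_{k_1}/2$, so $K-k_0\le H_K$.
The whole round lies in the window and starts from $u$, which proves (ii).

The schedule grows by at most one per step, so $H_K\le\frac32H_{k_1}\le\frac94H_{k_0}$.
Since $n\ge H_{k_0}/7$, we obtain $H_K/16\le n\le H_K/4$, and hence
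\[
\tau(H_K)/32\le\alpha n\le\tau(H_K)/2.
\]
Also $(1+\delta)^n\le e^{n\alpha^2\sigma^2}\le C$, and $\delta=0$ if $L=1$.
Parts (a) and (b) of Lemma~\ref{lem:round} now give (iii) and (iv).

For (i), the query $z^\star$ produces constant iterates, so (b) gives $\|x^j-z^\star\|\le CD$ for $j\le n$. By compactness,
\[
\phi(r):=\sup\{\dist(x,\cC):\|x-z^\star\|\le CD,\ \|\F(x)\|\le r\}\to0\qquad(r\to0).
\]
Fix $t\in(0,1)$ and split the sum in (c) at $j=tn$. By (a),
\[
\|z^K-z^\star\|^2\le41D^2/n+2tCD^2+2D\,\phi\big(2D/(t\alpha n)\big).
\]
Both $n$ and $\alpha n$ tend to infinity with $K$. Let $K\to\infty$ and then $t\to0$.
\end{proof}

\subsection{Preconditioned Halpern}
\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
\emph{The recurrence.}
There is one stage for each power of two $n\ge\max\{4,d+1\}$. Put
\[
\lambda=n/\log^2n,\qquad\Psi(z)=z-u+\lambda\F(z),\qquad\kappa=1+\lambda(L+1),\qquad\eta=1/(4\kappa).
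\]
The map $\Psi$ is $1$-strongly monotone and $\kappa$-Lipschitz, with zero $w=\mathbb J_\lambda u$.
The stage is prepared as follows.
\begin{enumerate}[leftmargin=2em]
\item From $u$, take $n$ extragradient steps $y=x-\eta\Psi(x)$, $x^+=x-\eta\Psi(y)$, ending at $v^0$.
\item Form the matrix $G$ with columns $n^4(\Psi(v^0+n^{-4}e_i)-\Psi(v^0))$ in an orthonormal basis $(e_i)$.
\item Take $n$ chord steps $v^{j+1}=v^j-G^{-1}\Psi(v^j)$, reading $G^{-1}$ as $0$ if $G$ is singular.
\end{enumerate}
The stage then takes over the output, which is its current $v^j$.
It continues its chord steps until the next stage takes over.
Even steps of the recurrence prepare the next stage, and odd steps advance the stage holding the output, if there is one.
Preparation needs at most $4n$ evaluations.
So while stage $n$ holds the output, $n\le K\le32n$ and $z^K=v^t$ for some $t\ge n$.
The estimates below hold for all sufficiently large $n$.

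\emph{Convergence.}
An extragradient step satisfies $\|x^+-y\|\le\frac14\|x-y\|$, so
\begin{align*}
\|x^+-w\|^2&=\|x-w\|^2-2\eta\ip{\Psi(y)}{y-w}+\|x^+-y\|^2-\|x-y\|^2\\
&\le\|x-w\|^2-2\eta\big(\|y-w\|^2+\|x-y\|^2\big)\le(1-\eta)\|x-w\|^2.
\end{align*}
Since $n\eta$ has order $\log^2n$, we get $\|v^0-w\|\le n^{-4}\min\{1,D\}$.
The Jacobian of $\T$ is Lipschitz on the ball of radius $D+2$ about $u$.
Hence $\|G-\Psi'(v)\|=O(\lambda n^{-4})\le\frac12n^{-2}$ whenever $\|v-w\|\le n^{-4}$.
Strong monotonicity gives $\|G^{-1}\|\le2$, and so $\|\mathbb I-G^{-1}\Psi'(v)\|\le\rho:=n^{-2}$ for these $v$.
It follows that $\|v^j-w\|\le\rho^j\|v^0-w\|$. Therefore $z^K\to z^\star$ and
\[
\|\F(z^K)\|\le D/\lambda+(L+1)Dn^{-4}\le2D/\lambda\le64D\log^2K/K.
\]

\emph{Truncation.}
We may assume $H\le K$.
Let a dot denote the derivative when $\theta$ varies in a unit direction, and only in the steps outside the window.
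Then $\dot v^t$ is $E_K^H$ applied to that direction.
An extragradient step has state derivative of norm at most $2$ and parameter derivative of norm at most $M$.
Thus $\|\dot v^0\|\le2^nM$ and $\|\dot G\|\le2\sqrt d\,n^4(\kappa2^n+\lambda)M\le3^nM$. Differentiating a chord step gives
\[
\dot v^{j+1}=(\mathbb I-G^{-1}\Psi'(v^j))\dot v^j+G^{-1}\dot GG^{-1}\Psi(v^j)+r_j,
\]
where $\|r_j\|\le2\lambda M$, and $r_j=0$ inside the window.
The middle term has norm at most $4\kappa n^{-4}3^nM\rho^j\le3^nM\rho^j$.
If any chord step lies outside the window, then the last $\lfloor H/2\rfloor$ chord steps lie inside it. Hence
\[
\|\dot v^t\|\le(t+1)3^n\rho^{t-1}M+4\lambda\rho^{\lfloor H/2\rfloor}M\le\tfrac M2\big(n^{-n}+n^{1-2\lfloor H/2\rfloor}\big).
\]
Since $2\le H\le K\le32n\le n^2$, this is at most $Mn^{-H/32}\le MK^{-H/64}$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}
\subsection{Reduction to polynomials}
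Identify $\mathbb C$ with $\mathbb R^2$.
Multiplication by $\lambda$ is the map $\F$ of an operator in $\cP_L$ exactly when $\lambda$ lies in the convex set
\[
\Omega:=\{\lambda\in\mathbb C:\operatorname{Re}\lambda\ge0,\ |1-\lambda|\le L\}.
\]
A polynomial is \emph{multi-affine} if it has degree at most one in each variable. Write $\one=(1,\dots,1)$.

\begin{lemma}[Polynomial description]\label{lem:poly}
Under the hypotheses of Theorem~\ref{thm:span}, let $\nu$ be a finitely supported probability measure on $\Omega$.
There are polynomials $p,q$ in $r\le K$ variables with $p(0)=q(0)=1$ such that $p$ is multi-affine, $q$ has degree at most $H$ and involves at most $H$ variables, and
\[
\int|\lambda\,p(\lambda\one)|^2\,d\nu\le2R^2,\qquad
|p|\le C\ \text{ and }\ |p-q|\le\eps\max_a|\lambda_a|\quad\text{on }\Omega^r.
\]
\end{lemma}
\begin{proof}
We build an operator with three blocks of coordinates $(\xi,y,w)$.

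\emph{A block that carries the residual.}
The block $\xi$ has one complex coordinate for each atom $\lambda$ of $\nu$.
On this coordinate $\F$ multiplies by $\lambda$, and the query equals $\sqrt{\nu(\{\lambda\})}$.
The query is zero in the other two blocks.

\emph{A block that labels the evaluations.}
On $y\in\mathbb R^K$, let $\F$ act as $y\mapsto y+g(y)$, where $g$ is built while the recurrence runs.
When the $a$th distinct value $y^{(a)}$ is evaluated, add to $g$ a small multiple of $e_a$ times a smooth bump that is nonzero at $y^{(a)}$ and zero at $y^{(1)},\dots,y^{(a-1)}$.
Earlier answers are unchanged.
Choose the multiples so that $\|g\|,\|g'\|\le1/2$ everywhere.
Then $y+g(y)$ has a zero of norm at most $1/2$, so $D\le\sqrt2$.
By induction $y^{(a)}\in\operatorname{span}(e_1,\dots,e_{a-1})$, and the answer at $y^{(a)}$ adds a nonzero component along $e_a$.
The answers at the distinct values $y^{(1)},\dots,y^{(r)}$ are therefore linearly independent.
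Write $[j]=a$ if the $y$-block of $x_j$ is $y^{(a)}$.

\emph{A block that probes the derivative.}
Take $\lambda_1,\dots,\lambda_r$ in the interior of $\Omega$.
For $w\in\mathbb C$, let the last component of $\F$ be $\mu(y,w)w$, where
\[
\mu(y,w)=1+\textstyle\sum_a(\lambda_a-1)\,\chi\big(\|(y-y^{(a)},w)\|\big).
\]
Here $\chi$ is a smooth cutoff with values in $[0,1]$ that equals $1$ near zero, makes the supports disjoint, and satisfies $t|\chi'(t)|\le\eta$.
For any $\eta>0$, a slowly varying function of $\log t$ does this.
The Jacobian of $\F$ on $(y,w)$ differs from $\operatorname{diag}(\mathbb I+g',\mu)$ by at most $\eta L$.
These block-diagonal matrices lie in a compact subset, independent of $\eta$, of the open set $\{J:J+J^\top\succ0,\ \|\mathbb I-J\|<L\}$.
So for small $\eta$ the full operator belongs to $\cP_L$.
The trajectory stays in $\{w=0\}$, and the coefficients $c_{ji}$ along it do not depend on the $\lambda_a$.

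\emph{The polynomials.}
With these coefficients, define
\[
p_j=1-\textstyle\sum_{i<j}c_{ji}\lambda_{[i]}p_i,\qquad
q_j=1-\textstyle\sum_{K-H<i<j}c_{ji}\lambda_{[i]}q_i,
\]
and let $p=p_{K+1}$, $q=q_{K+1}$.
The claims about the degree and variables of $q$ are immediate.
The coordinate of $z^K$ at an atom $\lambda$ is $p(\lambda\one)\sqrt{\nu(\{\lambda\})}$, so the residual guarantee gives the integral bound.

Let $e$ be the unit vector $w=1$, and consider $\F_\theta(z)=\F(z+\theta e)$ at $\theta=0$.
At $x_j$ its parameter derivative is $\lambda_{[j]}e$, so we may take $M=\max_a|\lambda_a|$.
By induction, the derivatives of all $x_j$ and $f_j$ lie in the $w$-block.
They are orthogonal to every $f_i$, so the Gram matrices and the $c_{ji}$ have derivative zero.
The full and truncated derivatives of $z^K$ are thus $(p-1)e$ and $(q-1)e$.
In the same way, its derivative in $u$ along $e$ is $pe$.
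This proves the two pointwise bounds in the interior of $\Omega^r$, and continuity extends them to $\Omega^r$.

It remains to show that $p$ is multi-affine.
By linear independence, the sums $\bar c_{ja}=\sum_{i<j,\,[i]=a}c_{ji}$ are determined by the $y$-block of $x_j$.
If $[j]=b$, they therefore equal their values $\gamma_{ba}$ at the first visit to $y^{(b)}$, which vanish for $a\ge b$.
Induction on $j$ gives $p_j=P_{[j]}$ for $j\le K$, where $P_b=1-\sum_{a<b}\gamma_{ba}\lambda_aP_a$.
Each $P_b$ is multi-affine in $\lambda_1,\dots,\lambda_{b-1}$.
Hence $p=1-\sum_a\bar c_{K+1,a}\lambda_aP_a$ is multi-affine.
\end{proof}

\subsection{Span recurrences}
The polynomials depend on $\nu$, so we need a measure that works for all of them.

\begin{lemma}[Sampling]\label{lem:sample}
For an integer $m\ge1$ and $k\in\mathbb Z$, let
\[
\psi_k=\frac{(2k+1)\pi}{8m},\qquad\omega_k=\frac{\sin^2(m\psi_k)}{4m^3|\psi_k|^3}.
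\]
Then $\sum\omega_k|\psi_k|=1/m$ and $\sum\omega_k\le8/\pi$.
If $h$ is entire, $h(0)=1$, and $|h|\le e^{2ms}$ on a strip $|\operatorname{Im}\psi|\le s$ with $ms\ge1$, then $\sum\omega_k|h(\psi_k)|\ge1/2$.
\end{lemma}
\begin{proof}
Apply $\sum_l\sin^2(x)/(x+l\pi)^2=1$ to each residue class of $k$ modulo $4$.
This gives the first sum, and $|\psi_k|\ge\pi/(8m)$ gives the second.
The function
\[
\frac{h(\psi)\sin^2(m\psi)}{m^2\psi^3\cos(4m\psi)}
\]
has residue $1$ at zero and residues of modulus $\omega_k|h(\psi_k)|$ at $\psi_k$.
Integrate it around the rectangle $|\operatorname{Re}\psi|\le N\pi$, $|\operatorname{Im}\psi|\le s$, for integers $N\to\infty$.
The vertical sides contribute $O(N^{-3})$.
Put $t=ms$ and use $\int_{\mathbb R}(x^2+s^2)^{-3/2}dx=2/s^2$ on the horizontal sides.
The sum of all residues then has modulus at most
\[
\frac{2e^{2t}\cosh^2t}{\pi t^2\sinh4t}=\frac{e^{2t}\coth t}{2\pi t^2\cosh2t}\le\frac{\coth1}\pi<\frac12.\qedhere
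\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:span}]
We apply one argument to two $2\pi$-periodic curves $\lambda(\psi)$.
For real $\psi$, each lies in $\Omega$ and satisfies $\kappa|\sin\psi|\le|\lambda(\psi)|\le\kappa|\psi|$.
Given an integer $m\ge\max\{1,8\eps\kappa\}$, let $\nu$ put mass proportional to $\omega_k$ on $\lambda(\psi_k)$.
By periodicity it has finite support. Take $p,q$ from Lemma~\ref{lem:poly}.

Suppose that $h$ satisfies the hypotheses of Lemma~\ref{lem:sample} and
\begin{equation}\label{eq:close}
|p(\lambda(\psi)\one)-h(\psi)|\le2\eps|\lambda(\psi)|\qquad(\psi\in\mathbb R).
\end{equation}
Then $\sum\omega_k|p(\lambda(\psi_k)\one)|\ge\frac12-2\eps\kappa/m\ge\frac14$.
Also $|\lambda(\psi_k)|\ge\kappa\sin\frac\pi{8m}\ge0.38\kappa/m$. Consequently
\begin{equation}\label{eq:lower}
\sqrt2R\ge\int|\lambda\,p(\lambda\one)|\,d\nu\ge\frac{0.38\kappa}m\cdot\frac\pi8\cdot\frac14,
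\qquad\text{so}\qquad R\ge\frac\kappa{40m}.
\end{equation}

\emph{First curve.}
Let $\kappa=(L+1)/2$, $\lambda(\psi)=\kappa(1-e^{i\psi})$ and $m=\lceil\max\{H,8\eps\kappa\}\rceil$.
The function $h(\psi)=q(\lambda(\psi)\one)$ satisfies \eqref{eq:close}.
It is a polynomial of degree at most $H\le m$ in $e^{i\psi}$, so Lemma~\ref{lem:sample} applies for large $s$.
Thus $1/R\le160\max\{H/(L+1),4\eps\}$.

\emph{Second curve.}
Suppose $\sigma>0$ and $C<\infty$.
Let $\kappa=\sigma$, $\lambda(\psi)=i\sigma\sin\psi$ and $m=\lceil\max\{\sqrt{H\log C},8\eps\sigma\}\rceil$.
Obtain $\tilde p$ from $p$ by setting to zero all variables that do not occur in $q$, leaving $l\le H$ variables.
Comparing both $p$ and $\tilde p$ with $q$ shows that $h(\psi)=\tilde p(\lambda(\psi)\one)$ satisfies \eqref{eq:close}.
Since $\tilde p$ is multi-affine, for every complex $\psi$,
\[
h(\psi)=\sum_{\zeta\in\{-1,1\}^l}\tilde p(i\sigma\zeta)\prod_{a=1}^l\frac{1+\zeta_a\sin\psi}2.
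\]
We have $|\tilde p(i\sigma\zeta)|\le C$ and $|1\pm\sin(x+iy)|=\cosh y\pm\sin x$. Hence
\[
|h(x+iy)|\le C\cosh^Hy\le Ce^{Hy^2/2}.
\]
Take $s=2m/H$. Then $ms\ge2\log C\ge1$, and $|h|\le Ce^{ms}\le e^{2ms}$ on the strip.
So \eqref{eq:lower} gives $1/R\le80\max\{\sqrt{H\log C}/\sigma,8\eps\}$.
Together, the two curves prove the first claim.

For the last claim, use the first curve with $L=1$.
That argument needs neither multi-affinity nor unequal values of the $\lambda_a$.
We may therefore omit the block $y$ and let $\mu$ be a constant in $\Omega$.
The coefficients are then those produced on the linear block $\xi$ alone, which depends only on $H$ and $\eps$.
The residual on that instance is at least the integral in \eqref{eq:lower}.
\end{proof}

\subsection{General recurrences}
Let $\tr$ denote the trace divided by the dimension. We use one fact from free probability.

\begin{lemma}[Vanishing mixed moments]\label{lem:free}
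Fix $r$. Let $A,B_1,\dots,B_r$ be deterministic real $n\times n$ matrices with norms bounded uniformly in $n$, and suppose $\tr A^k\to0$ for $1\le k\le r$.
If $Q$ is a Haar orthogonal matrix and $\tilde A=QAQ^\top$, then $\mathbb E\tr(\tilde AB_1\cdots\tilde AB_r)\to0$.
\end{lemma}
\begin{proof}
Every subsequence has a further subsequence along which all joint moments of the matrices and their transposes converge.
Along it, $\tilde A$ is asymptotically free from the $B_i$ \citep{collins}.
The limiting moment is a sum of terms that each contain a free cumulant of the limit of $A$ of order at most $r$ \citep[Theorem~14.4]{nica}.
These cumulants vanish because the first $r$ moments do.
\end{proof}
Since the lemma holds for every sequence, the convergence is uniform over matrices with given bounds on their norms and on $n|\tr A^k|$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{A random instance.}
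Put $N=H+1$ and let $d$ be a multiple of $N$.
Let $A$ be a Haar orthogonal conjugate of $d/N$ copies of the signed shift $e_1\mapsto e_2\mapsto\dots\mapsto e_N\mapsto-e_1$.
Then $A$ is orthogonal, $A^N=-\mathbb I$, and $\tr A^k=0$ for $0<|k|\le H$.
Take $\T_\theta(z)=Az+\theta$ with an independent $\theta\sim\mathcal N(0,\mathbb I/d)$, so that $M=1$.

Set $v=\sum_{k=0}^HA^k\theta$.
Since $(\mathbb I-A)v=2\theta$, the unique fixed point is $v/2$.
Also $\mathbb E\|v\|^2=N$, $\mathbb E\ip v\theta=1$ and $(\mathbb I-A^\top)v=-2A^\top\theta$.
The residual guarantee gives
\[
\tfrac R2\|v\|^2\ge-\ip v{\F_\theta(z^K)}=\ip v\theta+2\ip\theta{Az^K}.
\]
The output is $C^1$ and Lipschitz in $\theta$, so Gaussian integration by parts applies.
Writing $S$ for the truncated derivative, we obtain
\begin{equation}\label{eq:stein}
RN/2\ge1+2\,\mathbb E\tr(A\,\partial_\theta z^K)\ge1-2\eps+2\,\mathbb E\tr(AS).
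\end{equation}
It suffices to show that $\mathbb E\tr(AS)\to0$ as $d\to\infty$.

\emph{Expanding the truncated derivative.}
The truncated derivatives satisfy $\dot f_j=0$ before the window and $\dot f_j=(\mathbb I-A)\dot x_j-\mathbb I$ inside it, where $\dot x_j=\sum_{i<j}(\partial_i\Phi_j)\dot f_i$.
At the first step of the window, $\dot x_j=0$.
Hence $AS$ is a sum of words $AB_1\cdots AB_r$ with $1\le r\le H$, where each $B_i$ is a function of $f_1,\dots,f_K$.
The number of words and the norms $\|B_i\|$ are bounded in terms of $K$ and $\Lambda$.

\emph{Conditioning.}
We condition on the answers, as in the analysis of message passing \citep{bayati}.
Let $\mathcal O_j$ be the group of orthogonal maps that fix $x_i$ and $Ax_i$ for all $i\le j$.
We claim that, given $\theta,f_1,\dots,f_j$, the law of $A$ is invariant under conjugation by $\mathcal O_j$.
This holds for $j=0$.
Assume it for $j$, and note that $x_{j+1}$ is determined by the conditioning.
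We may write $A=gA'g^\top$, where $g$ is independent of $A'$ and Haar distributed on the subgroup of $\mathcal O_j$ fixing $x_{j+1}$.
The next answer reveals $Ax_{j+1}=gA'x_{j+1}$.
Given $A'$ and this vector, $g$ is uniform on a coset $\mathcal O_{j+1}g_0$, which proves the claim.

In the expected trace of each word, we can therefore replace $A$ by $QAQ^\top$, with $Q$ Haar distributed on $\mathcal O_K$, while keeping the $B_i$ fixed.
Let $\Pi$ be the projection onto the orthogonal complement of all $x_i$ and $Ax_i$ with $i\le K$.
It commutes with $Q$ and has corank at most $2K$.
Inserting $\Pi$ between all factors changes the normalized trace by $O(1/d)$.
On the range of $\Pi$, the matrix $Q$ is Haar orthogonal, and $\tr(\Pi A\Pi)^k=O(1/d)$ for $1\le k\le H$.
Lemma~\ref{lem:free}, applied conditionally on $(\theta,A)$, shows that every expected trace tends to zero.
Letting $d\to\infty$ in \eqref{eq:stein} gives $R\ge2(1-2\eps)/(H+1)$.
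\end{proof}

\end{document}
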